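\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Unbiased Estimation with\\ Quantized Parameter Side-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unbiased estimator observes $n$ independent samples and a $k$-valued, possibly random, message from a helper who knows the parameter. We determine the smallest $k$ for which the Cram\'er--Rao bound of the samples can be beaten by a constant factor, at every parameter and in every direction. It equals $d+2$ on a domain of $\RR^d$, and one plus the immersion dimension on a closed manifold. Below this threshold the message is worth at most a bounded number of additional samples. From the threshold on it is worth at least a constant fraction of $n$. For a scalar parameter, a bit is worth $O(1)$ samples (exactly one in the Bernoulli family), while a ternary symbol is worth more than $n/5$.
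\end{abstract}

\section{Introduction}

Let $X^n$ be $n$ independent and identically distributed (i.i.d.) samples from a member $P_\theta$ of a regular parametric family with Fisher information $I_\theta$. The Cram\'er--Rao bound states that every unbiased estimator of $\theta$ has covariance at least $(nI_\theta)^{-1}$. This gives a scale on which to measure side-information. If it allows an unbiased estimator to have covariance at most $((n+s)I_\theta)^{-1}$ for all $\theta$, we say that it is \emph{worth $s$ samples}.

Wetterwald, Shayevitz and Wigger \cite{WSW} introduced a model in which the side-information is a $k$-valued message from a helper who knows $\theta$ but does not see the samples. For a scalar parameter they showed that the minimax quadratic risk is of order $1/(nk^2)$ up to a logarithmic factor. Their helper uses a cyclic quantizer and their estimator outputs the center of a cell, so it is biased. They list unbiased estimation among the classical criteria but do not study it.

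In this paper we ask: how many message values does the helper need before an \emph{unbiased} estimator can beat the Cram\'er--Rao bound of the samples? No deterministic quantizer achieves this, however many levels it has. The helper must therefore draw its message from a pmf $q(\theta)$, and then a sharp threshold appears. For a scalar parameter, two values are worth a bounded number of samples and three values are worth more than $n/5$.

The reason is geometric. To carry Fisher information of order $n$, the point $q(\theta)$ must travel through the probability simplex at speed of order $\sqrt n$. For $k=2$ the simplex is a segment, so $q$ must turn around, and at a turning point the message is uninformative. In a triangle, $q$ can circle forever. This picture suggests that in general the parameter space has to be \emph{immersed} in the simplex, and we prove that this is the right condition. For example, a unit vector in $\RR^9$ requires $10$ message values, whereas a unit vector in $\RR^9$ up to sign requires $16$. The proof has to overcome two difficulties. The helper may be discontinuous, so its message need not have a Fisher information at all. Conversely, a large Fisher information does not by itself produce an unbiased estimator of small variance.

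\textbf{Related work}. The model is a one-shot relative of Wyner--Ziv coding \cite{WZ} and of estimation from compressed samples, for which Zhang and Berger \cite{ZB} and Han and Amari \cite{HA} studied variances of asymptotically unbiased estimators. Without samples at the decoder, unbiased quantization is achieved by random rounding; see Ben-Basat et al.\ \cite{BMV} and Jiang et al.\ \cite{JGC} for one-bit codes. Davies et al.\ \cite{Davies} and Mayekar et al.\ \cite{MST} combine random rounding with a cyclic quantizer to exploit side-information that lies close to the input. In list estimation \cite{ZGSR,Merhav}, the best of $k$ candidates is chosen with knowledge of both the parameter and the samples. None of these works considers the threshold studied here.

Closest to our converse are the dimension count of Zhang et al.\ \cite{ZBKL} for the Fisher information of quantized data, and the topological lower bounds on the number of measurement outcomes in quantum tomography of Heinosaari et al.\ \cite{HMW} and Kech et al.\ \cite{KVW}. There the outcome probabilities are smooth by assumption. Here the smooth map has to be extracted from the estimator. Like Hodges and Lehmann \cite{HL}, we read the information inequality as a differential inequality for the bias. Our achievability proof needs immersions that are folded into a ball with controlled derivatives. Gromov \cite[Thm.~1.1.G]{Gromov} constructed such immersions with controlled curvature. We prove the variant we need using the immersed punctured torus, the device behind Kirby's torus trick \cite{Kirby}.

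\section{Problem Setup and Main Result}

Let $\{P_\theta\}_{\theta\in\J}$ be a family of pmfs on $\mathcal X=\{1,\dots,m\}$. The parameter set $\J\subseteq\RR^D$ has dimension $d\ge1$ and is of one of two kinds.
\begin{itemize}
\item \emph{Flat case:} $D=d$ and $\J$ is a nonempty open set. Estimates take values in $\RR^d$.
\item \emph{Closed case:} $\J$ is a compact connected smooth submanifold without boundary. Estimates take values in $\J$.
\end{itemize}
Let $\T_\theta$ be the tangent space at $\theta$, let $\Pi_\theta$ be the orthogonal projection onto it, and put $\Pi_\theta^\perp=\Id-\Pi_\theta$. The score $\sigma_\theta(x)\in\T_\theta$ is the gradient of $\ln P_\theta(x)$ along $\J$. We write $I_\theta=\E_\theta[\sigma_\theta\sigma_\theta^\top]$ for the Fisher information, $\Sigma_\theta$ for its pseudo-inverse, and $|v|_\theta=(v^\top I_\theta v)^{1/2}$ for the Fisher--Rao norm of $v\in\T_\theta$.

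A \emph{scheme} consists of a pmf $q(\theta)$ on $\{1,\dots,k\}$ for every $\theta$, and of functions $\phi_1,\dots,\phi_k$ of the samples. The helper draws $M\sim q(\theta)$ independently of $X^n\sim P_\theta^n$, and the estimator outputs
\begin{equation}
\hat\theta=\phi_M(X^n).
\end{equation}
The scheme may depend on $n$. The map $q$ is arbitrary, and the two terminals share no randomness. The helpers of \cite{WSW} are the \emph{deterministic} ones, for which each $q(\theta)$ is a point mass.

The scheme is \emph{unbiased} if
\begin{equation}\label{eq:unb}
\Pi_\theta\,\E_\theta[\hat\theta-\theta]=0\qquad\text{for all }\theta\in\J .
\end{equation}
In the flat case this is the usual condition. In the closed case it says that $\theta$ is a critical point of $\theta'\mapsto\E_\theta|\hat\theta-\theta'|^2$ on $\J$; compare \cite{Hendriks}. The \emph{risk} $V$ of a scheme is the least number such that
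\begin{equation}\label{eq:risk}
\E_\theta\big[(\hat\theta-\theta)(\hat\theta-\theta)^\top\big]\preceq V\,(\Sigma_\theta+\Pi_\theta^\perp)\qquad\text{for all }\theta\in\J .
\end{equation}
The term $\Pi^\perp_\theta$ vanishes in the flat case. In the closed case it leaves room for the normal component of the error, which is of second order. On an interval, $V=\sup_\theta I_\theta\,\E_\theta[(\hat\theta-\theta)^2]$. The Cram\'er--Rao bound corresponds to $V=1/n$. We are interested in
\begin{equation}
V^\star_{n,k}:=\inf\{V:\ \text{the scheme is unbiased}\},
\end{equation}
with $\inf\emptyset=\infty$.

We use the following assumptions.
\begin{itemize}
\item \emph{Assumption 1:} Each function $\theta\mapsto P_\theta(x)$ is positive and $C^\infty$, and $I_\theta$ is positive definite on $\T_\theta$.
\item \emph{Assumption 2:} The map $\theta\mapsto P_\theta$ is one-to-one. In the flat case, $\J$ is bounded and the family extends to a neighborhood of $\overline\J$, where it is still one-to-one and satisfies Assumption~1.
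\end{itemize}

An \emph{immersion} is a smooth map whose differential is injective at every point. Let $\operatorname{imm}(\J)$ be the least $N$ such that $\J$ has an immersion in $\RR^N$, and define
\begin{equation}
k^\star:=\begin{cases} d+2&\text{in the flat case,}\\ \operatorname{imm}(\J)+1&\text{in the closed case.}\end{cases}
\end{equation}
A closed $d$-manifold does not immerse in $\RR^d$, and it immerses in $\RR^{2d}$ by Whitney's theorem. Hence $d+2\le k^\star\le 2d+1$. In the flat case, let $r(\J)\in(0,\infty]$ be the supremum of the radii of those closed Fisher--Rao balls of $\J$ that are compact, and put $r_d:=2\arcsin(1/\sqrt{d+1})$.

\begin{theorem}[Converse]\label{thm:conv}
Under Assumption~1 there is a constant $s\ge0$, depending only on the family, such that the following statements hold.
\begin{enumerate}
\item If $k<k^\star$, then for all $n\ge1$,
\begin{equation}\label{eq:conv}
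V^\star_{n,k}\ge\frac1{n+s}.
\end{equation}
In the flat case one can take $s=0$ if $k\le d$, and $s=(r_d/r(\J))^2$ if $k=d+1$.
\item For every $k$, an unbiased scheme with a deterministic helper has $V\ge1/(n+s)$. In the flat case one can take $s=0$.
\item If $k<k^\star$, then every sequence of schemes with $\sup_\theta|\E_\theta[\hat\theta]-\theta|=o(n^{-1/2})$ has $\liminf_{n\to\infty}nV\ge1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Achievability]\label{thm:ach}
There is a constant $c_d>0$, depending only on $d$, such that under Assumptions~1 and~2, for every $k\ge k^\star$,
\begin{equation}\label{eq:ach}
\limsup_{n\to\infty}\,nV^\star_{n,k}\le1-c_d .
\end{equation}
If $\J$ is an interval, then
\begin{equation}\label{eq:trit}
\limsup_{n\to\infty}\,nV^\star_{n,3}\le1-\frac1{2e+e^{-1}}<0.828 .
\end{equation}
\end{theorem}

The bound \eqref{eq:conv} is attained at every sample size in the basic example.

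\begin{corollary}\label{cor}
Consider the family of all positive pmfs on $m\ge2$ letters, parametrized by their first $d=m-1$ entries. For all $n\ge1$,
\begin{equation}
V^\star_{n,k}=\frac1n\quad\text{for }k<m,\qquad\qquad V^\star_{n,m}=\frac1{n+1}.
\end{equation}
\end{corollary}

Thus a helper who knows the distribution exactly, but is confined to the data alphabet, can do no better than to send one more sample. With one extra letter, its message is worth at least $c_dn$ samples for large $n$, on any open parameter set that stays away from the boundary of the simplex.

\begin{remark}
On an interval, $r(\J)=\frac12\int_\J\sqrt{I_\theta}\,d\theta$. A bit is therefore worth at most $(\pi/\int_\J\sqrt{I_\theta}\,d\theta)^2$ samples, while by \eqref{eq:trit} a ternary symbol is worth more than $n/5$ for large $n$. The same threshold holds for the unnormalized risk $\sup_\theta\E_\theta[(\hat\theta-\theta)^2]$ used in \cite{WSW}. Applying \eqref{eq:conv} to short subintervals shows that for unbiased schemes this risk is at least $(1-o(1))/(n\inf_\theta I_\theta)$ when $k=2$. When $k=3$ it can be made smaller than $0.828/(n\inf_\theta I_\theta)$.
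\end{remark}

\begin{remark}
In the closed case the threshold is a global invariant, although the errors are of order $n^{-1/2}$ and $d+2$ values suffice on each small coordinate patch. Spheres and tori have $k^\star=d+2$. Now let $\theta=uu^\top$ for a unit vector $u\in\RR^{d+1}$, and let $P_\theta(x)=\operatorname{tr}(E_x\theta)$, where the matrices $E_x$ are positive definite, sum to the identity and span the symmetric matrices. Then $\J$ is the projective space $\RR P^d$. If $d\ge2$ is a power of two, then $\operatorname{imm}(\RR P^d)=2d-1$ \cite[\S4]{MS}, and so $k^\star=2d$.
\end{remark}

We do not determine the best constants in \eqref{eq:ach} and \eqref{eq:trit}. Also, for $d\ge2$ the converse concerns the matrix inequality \eqref{eq:risk}, and not its trace.

\emph{Notation.} Let $\pr$ be the identity in the flat case. In the closed case let it be the nearest-point projection onto $\J$, which is smooth near $\J$. Given $\theta$, fix a $D\times d$ matrix $A$ with $AA^\top=\Sigma_\theta$ and put $A^+=A^\top I_\theta$, so that $A^+A=\Id$ and $AA^+=\Pi_\theta$. Define a chart at $\theta$ and the normalized score by
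\begin{equation}
\chi(x):=\pr(\theta+Ax)=\theta+Ax+O(|x|^2),\qquad Z:=\frac1{\sqrt n}\sum_{i=1}^nA^\top\sigma_\theta(X_i).
\end{equation}
Under $P_\theta$, the vector $Z$ has mean zero and identity covariance. Finally, let
\begin{equation}
b_j(\theta):=\Pi_\theta\big(\E_\theta[\phi_j(X^n)]-\theta\big),\qquad \beta_j:=\sqrt n\,A^+b_j(\theta).
\end{equation}
Since $\mathcal X^n$ is finite, each $b_j$ is a smooth tangent vector field. Condition \eqref{eq:unb} reads $\sum_jq_jb_j=0$, or equivalently $\sum_jq_j\beta_j=0$.

\section{Achievability Proof (Proof of Theorem~\ref{thm:ach})}

Symbols can be left unused, so we assume that $k=k^\star$ and put $N=k-1$. In this section the positive constants $c,C$, and those implied by $O_d(\cdot)$, depend only on $d$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They may depend on the family but are uniform in $\theta\in\J$.

In the closed case put $\J'=\K=\J$. In the flat case choose an open set $\J'\supset\overline\J$ and a compact set $\K$ with smooth boundary, such that $\K$ contains $\overline{\J'}$ in its interior and lies in the neighborhood of Assumption~2.

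\subsection{Scheme}

The helper relies on a bounded map that expands every direction by a large factor $\lambda$.

\begin{lemma}\label{lem:fold}
There are $x_0,\lambda_0>0$ such that for every $\lambda\ge\lambda_0$ there is a smooth map $F:\J'\to\RR^N$ with $|F|\le1$ and
\begin{align}
c\lambda|v|_\theta\le|\partial_vF(\theta)|&\le C\lambda|v|_\theta &&(\theta\in\J',\ v\in\T_\theta),\label{eq:F1}\\
\|\nabla^i(F\circ\chi)(x)\|&\le C\lambda^i &&(\theta\in\J,\ |x|\le x_0,\ i=1,2,3).\label{eq:F2}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:fold}.\end{proof}

Let $\omega\in(0,1)$ be a small constant, which will depend only on $d$, and take $\lambda=\omega\sqrt n$. Identify $\RR^N$ isometrically with the vectors of $\RR^k$ whose entries sum to zero, and define the pmf
\begin{equation}
p_j(\theta):=\frac1k\Big(1+\frac12F_j(\theta)\Big)\ge\frac1{2k},\qquad j=1,\dots,k.
\end{equation}

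\emph{Estimator:} Let $\boldsymbol\pi$ be the type of $X^n$. Let $\tilde\theta$ minimize $\|\sqrt{\boldsymbol\pi}-\sqrt{P_t}\|_2$ over $t\in\K$, and replace it by a fixed point of $\J$ if it falls outside $\J'$. On receiving $M=j$, the estimator makes one scoring step:
\begin{equation}\label{eq:est}
\phi_j:=\pr\Big(\tilde\theta+\frac1n\Sigma_{\tilde\theta}\nabla\ln p_j(\tilde\theta)\Big).
\end{equation}
By \eqref{eq:F1} the step has length $O(n^{-1/2})$, so $\phi_j$ is well defined for large $n$.

\emph{Helper:} Put $a_j:=n^{-1/2}A^\top\nabla\ln p_j(\theta)$. The helper sends $j$ with probability
\begin{equation}\label{eq:help}
q_j(\theta):=p_j\,(1-\ip{a_j}{\mu}),\qquad\text{where}\quad \mu:=\Big(\sum_jp_j\beta_ja_j^\top\Big)^{-1}\sum_jp_j\beta_j .
\end{equation}
Since $\sum_jp_ja_j=0$, these numbers sum to one, and the choice of $\mu$ gives $\sum_jq_j\beta_j=0$. The scheme is therefore exactly unbiased, provided that the inverse exists and that $q_j\ge0$. Both facts are checked below.

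\subsection{Analysis}

Fix $\theta\in\J$ and let $\mathcal E$ be the event $\|\boldsymbol\pi-P_\theta\|_1\le n^{-2/5}$. By Hoeffding's inequality, its complement has probability at most $2m\exp(-2n^{1/5}/m^2)$.

The map $t\mapsto\sqrt{P_t}$ embeds $\K$ in $\RR^m$, with differential $v\mapsto\frac12\sqrt{P_\theta}\,\ip{\sigma_\theta}{v}$ at $\theta$. The nearest-point projection onto the image is smooth near the image of $\overline\J$, and its differential at $\sqrt{P_\theta}$ is the orthogonal projection onto the tangent space. Solving this least-squares problem for the increment $(\boldsymbol\pi-P_\theta)/(2\sqrt{P_\theta})$ gives $v=\Sigma_\theta\sum_x\boldsymbol\pi(x)\sigma_\theta(x)$. Hence, on $\mathcal E$,
\begin{equation}\label{eq:prelim}
\tilde\theta=\theta+n^{-1/2}AZ+O(n^{-4/5}),\qquad |Z|=O(n^{1/10}).
\end{equation}

Let $g_j(z):=\ln p_j(\chi(z/\sqrt n))$ for $|z|\le x_0\sqrt n$. By \eqref{eq:F2},
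\begin{equation}\label{eq:g}
\|\nabla^ig_j\|\le C\omega^i,\qquad i=1,2,3 .
\end{equation}
We have $\nabla g_j(0)=a_j$. Put $H_j:=\nabla^2g_j(0)$ and $G:=\sum_jp_ja_ja_j^\top$. Differentiating $\sum_je^{g_j}=1$ twice, and using the lower bound in \eqref{eq:F1}, we get
\begin{equation}\label{eq:G}
\sum_jp_jH_j=-G,\qquad G\succeq c\,\omega^2\,\Id .
\end{equation}

On $\mathcal E$ we can write $\tilde\theta=\chi(z/\sqrt n)$ with $z=Z+o(1)$. At this point the differential of $\chi$ is $A+o(1)$, and $\Sigma_{\tilde\theta}=AA^\top+o(1)$. The chain rule and \eqref{eq:g} give
\begin{equation}
n^{-1/2}\,\Sigma_{\tilde\theta}\nabla\ln p_j(\tilde\theta)=A\nabla g_j(z)+o(1)=A\nabla g_j(Z)+o(1).
\end{equation}
The step in \eqref{eq:est} is tangent at $\tilde\theta$, so $\pr$ changes the result by only $O(1/n)$. Off $\mathcal E$, both $\sqrt n(\phi_j-\theta)$ and $Z$ are $O(\sqrt n)$. We conclude that
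\begin{equation}\label{eq:W}
\E_\theta\big|\sqrt n(\phi_j-\theta)-AW_j\big|^2=o(1),\qquad W_j:=Z+a_j+H_jZ+\varepsilon_j,
\end{equation}
where $\varepsilon_j$ equals $\nabla g_j(Z)-a_j-H_jZ$ on $\mathcal E$ and zero otherwise.

By \eqref{eq:g} we have $|\varepsilon_j|\le C\omega^3|Z|^2$, and $\E_\theta|Z|^4=d(d+2)+O(1/n)$. For fixed $\omega$ and all large $n$, it follows that
\begin{align}
\beta_j&=a_j+O_d(\omega^3),\label{eq:m1}\\
\E_\theta[W_jW_j^\top]&=\Id+2H_j+a_ja_j^\top+O_d(\omega^3).\label{eq:m2}
\end{align}
From \eqref{eq:m1} we obtain $\sum_jp_j\beta_j=O_d(\omega^3)$ and $\sum_jp_j\beta_ja_j^\top=G+O_d(\omega^4)$. If $\omega$ is small, the latter matrix is invertible by \eqref{eq:G}, and $\mu=O_d(\omega)$. Thus $q_j=p_j(1+O_d(\omega^2))>0$, and \eqref{eq:help} defines a valid helper.

Since $2H_j+a_ja_j^\top=O_d(\omega^2)$, equations \eqref{eq:m2} and \eqref{eq:G} yield
\begin{equation}
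\sum_jq_j\E_\theta[W_jW_j^\top]=\Id+\sum_jp_j(2H_j+a_ja_j^\top)+O_d(\omega^3)=\Id-G+O_d(\omega^3).
\end{equation}
Fix $\omega$, depending only on $d$, so small that the right-hand side is at most $(1-c_d)\Id$ with $c_d:=c\omega^2/2$. By \eqref{eq:W},
\begin{equation}
n\,\E_\theta\big[(\hat\theta-\theta)(\hat\theta-\theta)^\top\big]\preceq(1-c_d)\Sigma_\theta+o(1)\Id .
\end{equation}
The matrices $\Sigma_\theta+\Pi_\theta^\perp$ are uniformly positive definite, so \eqref{eq:ach} follows.

\medskip
\emph{Refined analysis for an interval, leading to \eqref{eq:trit}:}

Let $\tau$ be an antiderivative of $\sqrt{I_\theta}$ and define the phases $\psi_j(t):=\sqrt n\,\tau(t)-2\pi j/3$ for $j=1,2,3$. Write $\psi_j=\psi_j(\theta)$. For constants $\alpha>0$ and $\gamma\in(0,1)$, replace \eqref{eq:est} and \eqref{eq:help} by
\begin{equation}\label{eq:three}
\phi_j:=\tilde\theta-\frac{\alpha\sin\psi_j(\tilde\theta)}{\sqrt{nI_{\tilde\theta}}},\qquad q_j(\theta):=\frac13\big(1+\gamma\cos\psi_j+\mu\sin\psi_j\big).
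\end{equation}
Take $A=I_\theta^{-1/2}$. By \eqref{eq:prelim}, $\psi_j(\tilde\theta)=\psi_j+Z+o(1)$ on $\mathcal E$, so the approximation in \eqref{eq:W} now holds with $W_j=Z-\alpha\sin(\psi_j+Z)$. The summands of $Z$ are standardized and uniformly bounded. Hence $\E_\theta[e^{itZ}]\to e^{-t^2/2}$ and $\E_\theta[Ze^{itZ}]\to ite^{-t^2/2}$ for fixed $t$, uniformly in $\theta$. This gives
\begin{align}
\beta_j&=-\alpha e^{-1/2}\sin\psi_j+o(1),\\
\E_\theta[W_j^2]&=1-2\alpha e^{-1/2}\cos\psi_j+\frac{\alpha^2}2\big(1-e^{-2}\cos2\psi_j\big)+o(1).
\end{align}
For three equally spaced phases, $\sum_je^{i\psi_j}=\sum_je^{2i\psi_j}=0$. (The second identity fails for two phases.) Therefore $\sum_jq_j=1$ and
\begin{equation}
\sum_jq_j\beta_j=o(1)-\mu\big(\tfrac12\alpha e^{-1/2}+o(1)\big),
\end{equation}
where the $o(1)$ terms do not depend on $\mu$. The helper chooses the value $\mu=o(1)$ that makes this expression zero. The scheme is then unbiased, and $q_j>0$ for large $n$ because $\gamma<1$. Moreover, $\sum_jq_j\cos\psi_j=\gamma/2$ and $\sum_jq_j\cos2\psi_j=\frac\gamma2\cos3\psi_1+o(1)$, so
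\begin{equation}
nV\le1-\alpha\gamma e^{-1/2}+\frac{\alpha^2}4(2+e^{-2})+o(1).
\end{equation}
Choosing $\alpha=2e^{-1/2}/(2+e^{-2})$ and letting $n\to\infty$ and then $\gamma\to1$ proves \eqref{eq:trit}. \hfill$\square$

\begin{remark}
The same computation shows that two hypotheses of Theorem~\ref{thm:conv} cannot be dropped.

First, use four equally spaced phases in \eqref{eq:three}, with $\frac14$ in place of $\frac13$. The limiting bound becomes $1-1/(2e)$. The parity of $M$ is then a fair bit for every $\theta$, so one \emph{shared} random bit makes a binary message useful.

Second, use the two phases $\psi_j(t)=\sqrt n\,\tau(t)-\pi j$, replace $-\sin\psi$ in the estimator by $h(\psi)=-e^{1/2}\sin\psi+\frac14e^2\sin2\psi$, and send an index $j$ with $\cos\psi_j\ge0$. Then $\E_\theta[Zh(\psi_j+Z)]=-\cos\psi_j+\frac12\cos2\psi_j+o(1)\le-\frac12+o(1)$. Hence $nV\le1-\alpha+\alpha^2\max h^2+o(1)$. So a deterministic bit is useful once a bias of order $n^{-1/2}$ is allowed.
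\end{remark}

\section{Converse Proof (Proof of Theorem~\ref{thm:conv})}

We start with an identity, a definition and two lemmas. For a fixed pmf $q$, let $\E_{\theta,q}$ denote expectation when $X^n\sim P_\theta^n$ and $M\sim q$ are independent. For $v\in\T_\theta$ let $S_v:=\sum_i\ip{v}{\sigma_\theta(X_i)}$, which has mean zero and variance $n|v|_\theta^2$. Differentiating the definition of $b_j$ gives
\begin{equation}\label{eq:id}
\sum_jq_j\ip{I_\theta v}{\partial_vb_j(\theta)}=\E_{\theta,q}\big[S_v\ip{I_\theta v}{\hat\theta-\theta}\big]-|v|_\theta^2+\big\langle I_\theta v,(\partial_v\Pi_\theta)\,\E_{\theta,q}[\hat\theta-\theta]\big\rangle .
\end{equation}
No derivative of the helper appears here. Since $S_v$ has mean zero, the first term on the right does not change if $\hat\theta$ is centered at another point. The last term vanishes in the flat case.

For $\delta>0$, call a pmf $q$ \emph{$\delta$-balanced at $\theta$} if
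\begin{align}
\sum_jq_jb_j(\theta)&=0,\label{eq:B1}\\
\sum_jq_j\ip{I_\theta v}{\partial_vb_j(\theta)}&\le-\delta|v|_\theta^2\qquad\text{for all }v\in\T_\theta .\label{eq:B2}
\end{align}

\begin{lemma}\label{lem:imm}
Let $\U\subseteq\J$ be nonempty and open, and let $\delta>0$. Suppose that for each $\theta\in\U$ some pmf $q(\theta)$ is $\delta$-balanced at $\theta$. Then $\U$ has an immersion in $\RR^{k-1}$, and in particular $k\ge d+1$. If $k=d+1$, then $q$ itself is a smooth immersion with positive entries.
\end{lemma}

\begin{lemma}\label{lem:rad}
In the flat case, let $k=d+1$ and let $q$ be a smooth immersion of an open set $\U\subseteq\J$ into the positive pmfs. Let $J_\theta:=\sum_j\nabla q_j\nabla q_j^\top/q_j$ be its Fisher information. If $J_\theta\succeq s'I_\theta$ on $\U$ for some $s'>0$, and if $\U$ contains a compact closed Fisher--Rao ball of radius $r$, then $s'\le(r_d/r)^2$.
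\end{lemma}

\begin{proof}Both lemmas are proved in Appendix~\ref{app:conv}.\end{proof}

\subsection{Unbiased schemes}

\emph{Proof of 1):} Consider an unbiased scheme with finite risk $V$, and apply \eqref{eq:id} with $q=q(\theta)$. By \eqref{eq:risk} we have $\E_\theta[\ip{I_\theta v}{\hat\theta-\theta}^2]\le V|v|_\theta^2$. By the Cauchy--Schwarz inequality, the first term on the right of \eqref{eq:id} is thus at most $\sqrt{nV}\,|v|_\theta^2$.

In the closed case, smoothness and compactness give a constant $K$ such that $|\Pi_\theta^\perp(\theta'-\theta)|\le K|\theta'-\theta|^2$ for all $\theta,\theta'\in\J$. By \eqref{eq:unb} and \eqref{eq:risk},
\begin{equation}
\big|\E_\theta[\hat\theta-\theta]\big|=\big|\E_\theta[\Pi_\theta^\perp(\hat\theta-\theta)]\big|\le KV\operatorname{tr}(\Sigma_\theta+\Pi_\theta^\perp).
\end{equation}
The last term of \eqref{eq:id} is therefore at most $\kappa V|v|_\theta^2$, where $\kappa$ depends only on the family. In the flat case put $\kappa=0$.

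Suppose that $V<1/(n+2\kappa)$. Then $nV<1-2\kappa V\le(1-\kappa V)^2$, so $\delta:=1-\sqrt{nV}-\kappa V$ is positive, and $q(\theta)$ is $\delta$-balanced at every $\theta$. By Lemma~\ref{lem:imm}, $\J$ immerses in $\RR^{k-1}$. This proves \eqref{eq:conv} with $s=2\kappa$ in the closed case, and with $s=0$ in the flat case when $k\le d$.

It remains to treat the flat case with $k=d+1$ and $V<1/n$. By Lemma~\ref{lem:imm}, $q$ is smooth and positive, so the ordinary Cram\'er--Rao bound applies to the pair $(M,X^n)$. It gives $(nI_\theta+J_\theta)^{-1}\preceq VI_\theta^{-1}$, that is,
\begin{equation}
J_\theta\succeq(1/V-n)\,I_\theta .
\end{equation}
Lemma~\ref{lem:rad} yields $1/V-n\le(r_d/r(\J))^2$, as claimed.

\emph{Proof of 2):} Suppose again that $V<1/(n+2\kappa)$, so that $q(\theta)$ is $\delta$-balanced everywhere. A deterministic helper partitions $\J$ into $k$ cells, and by \eqref{eq:B1} the field $b_j$ vanishes on cell $j$. A finite union of nowhere dense sets is nowhere dense, so some cell $j$ is dense in a nonempty open set. By continuity, $b_j$ vanishes on that open set, and so do its derivatives. This contradicts \eqref{eq:B2} at any point of cell $j$ in the open set.

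\emph{Proof of Corollary~\ref{cor}:} Here $\Sigma_\theta=\operatorname{diag}(\theta)-\theta\theta^\top$. For each letter $x$, the function $h=2\arcsin\sqrt{P_\theta(x)}$ satisfies $\nabla h^\top\Sigma_\theta\nabla h=1$, so it is $1$-Lipschitz for the Fisher--Rao distance. It equals $r_d$ at the uniform pmf. Closed balls of radius less than $r_d$ around that pmf therefore stay away from the boundary of the simplex and are compact. Hence $r(\J)\ge r_d$, and 1) gives both lower bounds. They are attained by the type of $X^n$, and by the type of $(X^n,M)$ with $M\sim P_\theta$, respectively.

\subsection{Asymptotically unbiased schemes}

\emph{Proof of 3):} Suppose that $nV\le\rho<1$ along a subsequence, with $\rho>0$. The pmf $q(\theta)$ need no longer be balanced. We obtain a balanced pmf by mixing those that the helper uses at nearby parameters.

Choose $t>0$ so small that
\begin{equation}
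2\delta:=1-\sqrt{\rho\,e^{t^2}(1+t^2)}>0 .
\end{equation}
Let $\U=\J$ in the closed case. In the flat case let $\U$ be an open Euclidean ball whose closure lies in $\J$. All error terms below are uniform in $\theta\in\U$ and in the unit vectors $u,w\in\RR^d$. Put
\begin{equation}
\theta':=\chi(tw/\sqrt n),\qquad q^w:=q(\theta'),\qquad Y:=\sqrt n\,A^+(\hat\theta-\theta'),
\end{equation}
and write $\E'=\E_{\theta',q^w}$. The hypotheses on the bias and the risk at $\theta'$ give
\begin{equation}\label{eq:Y}
\E'[Y]=o(1),\qquad\E'[YY^\top]\preceq(\rho+o(1))\Id .
\end{equation}

Let $\ell=P_\theta/P_{\theta'}$ and $L=\prod_i\ell(X_i)$, so that $\E_{\theta,q^w}[\,\cdot\,]=\E'[L\,\cdot\,]$. With $\xi=\ip{u}{A^\top\sigma_\theta}$, a Taylor expansion gives
\begin{equation*}
\E_\theta[\ell]=1+\sum_x\frac{(P_\theta(x)-P_{\theta'}(x))^2}{P_{\theta'}(x)}=1+\frac{t^2+o(1)}n,\qquad
\E_\theta[\ell\xi]=\frac{-t\ip uw+o(1)}{\sqrt n},\qquad \E_\theta[\ell\xi^2]=1+o(1).
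\end{equation*}
By independence of the samples,
\begin{align}
\E'[L^2]&=\E_\theta[\ell]^n=e^{t^2}+o(1),\label{eq:L1}\\
\E'[L^2\ip uZ^2]&=\E_\theta[\ell]^{n-1}\E_\theta[\ell\xi^2]+(n-1)\E_\theta[\ell]^{n-2}\E_\theta[\ell\xi]^2\le e^{t^2}(1+t^2)+o(1).\label{eq:L2}
\end{align}

We now derive three properties of $q^w$ at the point $\theta$, valid for large $n$. Whenever $q_j^w>0$,
\begin{equation}\label{eq:beta}
\beta_j=tw+\E'[LY\mid M=j]+o(1).
\end{equation}
First, by \eqref{eq:Y}, \eqref{eq:L1} and the inequality $e^{t^2}-1\le t^2e^{t^2}$,
\begin{equation}\label{eq:P1}
\Big\langle w,\sum_jq_j^w\beta_j\Big\rangle=t+\E'[(L-1)\ip wY]+o(1)\ge t-\sqrt{\rho(e^{t^2}-1)}-o(1)\ge2\delta t-o(1)>0 .
\end{equation}
Second, apply \eqref{eq:id} with $q=q^w$ and $v=Au$, so that $|v|_\theta=1$. The last term is $O(n^{-1/2})$, because $|\E'[L(\hat\theta-\theta)]|=O(n^{-1/2})$ by \eqref{eq:risk} and \eqref{eq:L1}. Centering the first term at $\theta'$ and using \eqref{eq:Y} and \eqref{eq:L2}, we get
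\begin{equation}\label{eq:P2}
\sum_jq_j^w\ip{I_\theta v}{\partial_vb_j(\theta)}=\E'[L\ip uZ\ip uY]-1+o(1)\le-2\delta+o(1)\le-\delta .
\end{equation}
Third, $L$ is independent of $M$, so \eqref{eq:beta} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:P3}
\sum_jq_j^w|\beta_j|^2\le2t^2+2\,\E'[L^2]\,\E'|Y|^2+o(1)\le B
\end{equation}
for a constant $B$ that does not depend on $n$.

The origin lies in the convex hull of the vectors $\sum_jq_j^w\beta_j$, $|w|=1$. Otherwise, by separation, some unit vector $w$ would have a nonpositive inner product with all of them, contradicting \eqref{eq:P1}. Hence some convex combination $\bar q(\theta)$ of the pmfs $q^w$ satisfies \eqref{eq:B1}. Inequalities \eqref{eq:P2} and \eqref{eq:P3} are linear in the pmf, so they hold for $\bar q(\theta)$ as well. In particular, $\bar q(\theta)$ is $\delta$-balanced at every $\theta\in\U$.

Lemma~\ref{lem:imm} now contradicts $k<k^\star$, except in the flat case with $k=d+1$. In that case $\bar q$ is a smooth immersion with positive entries. Let $J_\theta$ be its Fisher information. Differentiating \eqref{eq:B1} in the direction $v=Au$, and using \eqref{eq:P2} and \eqref{eq:P3}, we obtain
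\begin{equation}
\delta\le\sum_j(\partial_v\bar q_j)\ip{I_\theta v}{b_j}=\frac1{\sqrt n}\sum_j(\partial_v\bar q_j)\ip{u}{\beta_j}\le\sqrt{\frac{B\,v^\top J_\theta v}n}.
\end{equation}
Thus $J_\theta\succeq(\delta^2n/B)I_\theta$ on the fixed set $\U$. For large $n$ this contradicts Lemma~\ref{lem:rad}. \hfill$\square$

\appendices

\section{Proof of Lemma~\ref{lem:fold}}\label{app:fold}

We use two classical theorems.
\begin{itemize}
\item (Nash \cite{Nash}, Kuiper \cite{Kuiper}.) A compact Riemannian $d$-manifold, possibly with boundary, that immerses in $\RR^N$ with $N>d$ has a $C^1$ isometric immersion in $\RR^N$.
\item (Hirsch \cite{Hirsch}.) A connected, noncompact, parallelizable $N$-manifold immerses in $\RR^N$.
\end{itemize}
By the definition of $k^\star$, the manifold $\K$ immerses in $\RR^N$ and $N>d$. Apply the first theorem to the Fisher--Rao metric and smooth the result. This gives a smooth map $f:\K\to\RR^N$ with
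\begin{equation}\label{eq:f}
\tfrac12|v|_\theta\le|\partial_vf|\le2|v|_\theta .
\end{equation}
Apply the second theorem to the torus $\RR^N/\ZZ^N$ with the origin removed. This gives a $\ZZ^N$-periodic immersion $\Psi:\RR^N\setminus\ZZ^N\to\RR^N$. We would like to take $F=\Psi(\lambda f)$, but we must first push $\lambda f$ away from the lattice. This is possible because $N>d$.

Fix a smooth function $\zeta:\RR^N\to[0,1]$ that equals $1$ for $|y|\le1/20$ and $0$ for $|y|\ge1/10$. Fix $\epsilon\in(0,1/120]$ with $4\epsilon\max|\nabla\zeta|\le1/2$. Both depend only on $N$.

Put $y=\lambda f$ and let $\Delta$ be the intrinsic distance that $y$ induces on $\K$. Suppose that $\theta\in\J'$ and $\Delta(\theta,\theta')\le1$. For large $\lambda$ these points are joined by a shortest geodesic in the interior of $\K$, and its image under $y$ has curvature $O(1/\lambda)$. Hence, for large $\lambda$,
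\begin{equation}\label{eq:flat}
\tfrac12\Delta(\theta,\theta')\le|y(\theta')-y(\theta)|\le\Delta(\theta,\theta'),\qquad|\ip{\nu}{y(\theta')-y(\theta)}|\le\epsilon
\end{equation}
for every unit vector $\nu$ normal to the immersion at $\theta$.

Let $\mathcal B$ be the set of $\theta\in\J'$ for which $y(\theta)$ is at distance less than $\epsilon$ from $\ZZ^N$. Choose a maximal set of points $\theta_i\in\mathcal B$ with mutual $\Delta$-distances at least $1/2$. It is finite by compactness. Let $z_i$ be the lattice point nearest to $y(\theta_i)$, and let $\nu_i$ be a unit normal at $\theta_i$. The open $\Delta$-balls of radius $1/4$ around the points $\theta_i$ are disjoint. On the $i$th ball define
\begin{equation}
\tilde y:=y+4\epsilon\,\zeta\big(y-y(\theta_i)\big)\,\nu_i ,
\end{equation}
and put $\tilde y:=y$ elsewhere. By \eqref{eq:flat}, the added term vanishes where $\Delta(\theta_i,\cdot)\ge1/5$, so $\tilde y$ is smooth.

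We claim that on $\J'$ the map $\tilde y$ stays at distance at least $\epsilon$ from $\ZZ^N$. Suppose that $|\tilde y(\theta)-z|<\epsilon$ for some $z\in\ZZ^N$. Then $|y(\theta)-z|<5\epsilon$. Either $\theta$ lies in one of the balls, or $\theta\in\mathcal B$. In both cases $\Delta(\theta_i,\theta)<1/2$ for some $i$. Therefore $|z-z_i|<6\epsilon+1/2<1$, and so $z=z_i$. It follows that $|y(\theta)-y(\theta_i)|<6\epsilon\le1/20$, and \eqref{eq:flat} gives $\Delta(\theta_i,\theta)<1/10$. Hence $\tilde y(\theta)=y(\theta)+4\epsilon\nu_i$, and
\begin{equation}
\ip{\nu_i}{\tilde y(\theta)-z}=4\epsilon+\ip{\nu_i}{y(\theta)-y(\theta_i)}+\ip{\nu_i}{y(\theta_i)-z_i}\ge2\epsilon .
\end{equation}
This contradiction proves the claim.

The points at distance at least $\epsilon$ from $\ZZ^N$ form a compact subset of the torus. After rescaling $\Psi$, we have $|\Psi|\le1$ on this set. Its first three derivatives and the inverse of its differential are bounded there by constants that depend only on $N$. Define $F:=\Psi\circ\tilde y$.

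Near each point of $\J'$ we have $F=\Phi(\lambda f)$, where $\Phi$ is either $\Psi$ or the composition of $\Psi$ with a map $y\mapsto y+4\epsilon\zeta(y-y(\theta_i))\nu_i$. The differential of the latter map is within $1/2$ of the identity, so $\Phi$ obeys bounds of the same kind as $\Psi$. Together with \eqref{eq:f} and $N\le2d$, this proves \eqref{eq:F1}.

Finally, choose $x_0$ so small that $\chi(x)\in\J'$ and $\|\nabla(f\circ\chi)(x)\|\le3$ for all $\theta\in\J$ and $|x|\le x_0$. The second and third derivatives of $f\circ\chi$ are bounded independently of $\lambda$. By the chain rule, $\|\nabla^i(F\circ\chi)\|\le C\lambda^i+K'\lambda^{i-1}$ for $i=1,2,3$, where only $K'$ depends on the family. This proves \eqref{eq:F2} for large $\lambda$. \hfill$\square$

\section{Proofs of Lemmas~\ref{lem:imm} and~\ref{lem:rad}}\label{app:conv}

\emph{Proof of Lemma~\ref{lem:imm}:} We first show that the vectors $b_j(\theta_0)$ span $\T_{\theta_0}$ for every $\theta_0\in\U$. Suppose that a nonzero $w\in\T_{\theta_0}$ is orthogonal to all of them. Put $v=\Sigma_{\theta_0}w$, so that $I_{\theta_0}v=w$, and let $\theta_t$ be a smooth curve through $\theta_0$ with initial velocity $v$. By compactness of the simplex, $q(\theta_t)$ converges to a pmf $q^0$ along some sequence $t\downarrow0$. By \eqref{eq:B1}, along this sequence,
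\begin{equation}
0=\frac1t\sum_jq_j(\theta_t)\ip{w}{b_j(\theta_t)}\longrightarrow\sum_jq_j^0\ip{w}{\partial_vb_j(\theta_0)} .
\end{equation}
On the other hand, apply \eqref{eq:B2} at $\theta_t$ to the velocity of the curve and pass to the limit. This shows that the right-hand side is at most $-\delta|v|_{\theta_0}^2<0$, a contradiction.

Let $\mathcal H$ and $\mathcal H_0$ be the sets of vectors in $\RR^k$ whose entries sum to $1$ and to $0$, respectively. Define $B_\theta:\mathcal H_0\to\T_\theta$ by $B_\theta x=\sum_jx_jb_j(\theta)$. This map is onto. Indeed, the $b_j(\theta)$ span $\T_\theta$, and by \eqref{eq:B1} we may subtract any multiple of $q(\theta)$ from a vector of coefficients. Since its rank is constant, its pseudo-inverse $B_\theta^+$ is smooth in $\theta$.

For $\theta_0\in\U$, consider the smooth $\mathcal H$-valued map
\begin{equation}
p(\theta):=q(\theta_0)-B_\theta^+\sum_jq_j(\theta_0)b_j(\theta).
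\end{equation}
It equals $q(\theta_0)$ at $\theta_0$. On a neighborhood of $\theta_0$ it therefore satisfies
\begin{equation}\label{eq:p}
\sum_jp_jb_j=0,\qquad\sum_jp_j\ip{I_\theta v}{\partial_vb_j}<0\quad\text{for all nonzero }v\in\T_\theta .
\end{equation}
At each $\theta$, these are convex conditions on the value $p(\theta)$. A partition of unity thus combines the local maps into one smooth map $p:\U\to\mathcal H$ that satisfies \eqref{eq:p} everywhere. Differentiating the first condition and using the second gives
\begin{equation}
\sum_j(\partial_vp_j)\ip{I_\theta v}{b_j}=-\sum_jp_j\ip{I_\theta v}{\partial_vb_j}>0 .
\end{equation}
So $\partial_vp\ne0$ for $v\ne0$, and $p$ is an immersion in $\mathcal H\cong\RR^{k-1}$.

If $k=d+1$, then $B_\theta$ is bijective. Since $B_\theta(p(\theta)-q(\theta))=0$, we get $q=p$. This map is a local diffeomorphism, so its image is open in $\mathcal H$. The image lies in the simplex, and hence in its interior. \hfill$\square$

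\medskip
\emph{Proof of Lemma~\ref{lem:rad}:} Under $q(\theta)$, the centered functions of $M$ form a space of dimension $d$. Since $q$ is an immersion, this space is spanned by the $d$ components of $\nabla\ln q_M$. The covariance of $\mathbf 1\{M=j\}$ with $\nabla\ln q_M$ is $\nabla q_j$. Projecting the centered indicator onto this span therefore gives
\begin{equation}
\nabla q_j^\top J_\theta^{-1}\nabla q_j=q_j(1-q_j).
\end{equation}
By hypothesis $\Sigma_\theta\succeq s'J_\theta^{-1}$. So the positive function $h_j:=2\arcsin\sqrt{q_j}$ satisfies $\nabla h_j^\top\Sigma_\theta\nabla h_j\ge s'$.

Let $\theta_0$ be the center of the ball, and choose $j$ with $q_j(\theta_0)\le1/(d+1)$, so that $h_j(\theta_0)\le r_d$. Starting from $\theta_0$, follow the flow
\begin{equation}
\dot\theta=-\frac{\Sigma_\theta\nabla h_j}{(\nabla h_j^\top\Sigma_\theta\nabla h_j)^{1/2}} .
\end{equation}
It has unit Fisher--Rao speed, so it stays in the compact ball and exists up to time $r$. Along it, $h_j$ decreases at rate at least $\sqrt{s'}$. Since $h_j$ remains positive, $r\sqrt{s'}\le r_d$. \hfill$\square$

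\begin{thebibliography}{99}

\bibitem{WSW} M.~Wetterwald, O.~Shayevitz, and M.~Wigger, ``Estimation with quantized parameter side-information,'' arXiv:2610.11960, 2026.

\bibitem{WZ} A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.

\bibitem{ZB} Z.~Zhang and T.~Berger, ``Estimation via compressed information,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, 1988.

\bibitem{HA} T.~S. Han and S.~Amari, ``Parameter estimation with multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, 1995.

\bibitem{BMV} R.~Ben-Basat, M.~Mitzenmacher, and S.~Vargaftik, ``How to send a real number using a single bit (and some shared randomness),'' in \emph{Proc. ICALP}, 2021.

\bibitem{JGC} T.~Jiang, M.~Gao, and S.~Cai, ``Exact minimax one-bit unbiased compression: Heavy-tail necessity and finite-randomness approximation,'' arXiv:2609.27860, 2026.

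\bibitem{Davies} P.~Davies, V.~Gurunathan, N.~Moshrefi, S.~Ashkboos, and D.~Alistarh, ``New bounds for distributed mean estimation and variance reduction,'' in \emph{Proc. ICLR}, 2021.

\bibitem{MST} P.~Mayekar, A.~T. Suresh, and H.~Tyagi, ``Wyner--Ziv estimators: Efficient distributed mean estimation with side-information,'' in \emph{Proc. AISTATS}, 2021.

\bibitem{ZGSR} N.~Zlatanov, A.~Gohari, F.~Shahrivari, and M.~Rudakov, ``List estimation,'' arXiv:2603.25280, 2026.

\bibitem{Merhav} N.~Merhav, ``Lower bounds for list estimation,'' arXiv:2612.38721, 2026.

\bibitem{ZBKL} J.~Zhang, R.~S. Blum, L.~Kaplan, and X.~Lu, ``A fundamental limitation on maximum parameter dimension for accurate estimation with quantized data,'' arXiv:1605.07679, 2016.

\bibitem{HMW} T.~Heinosaari, L.~Mazzarella, and M.~M. Wolf, ``Quantum tomography under prior information,'' \emph{Commun. Math. Phys.}, vol.~318, 2013.

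\bibitem{KVW} M.~Kech, P.~Vrana, and M.~M. Wolf, ``The role of topology in quantum tomography,'' \emph{J. Phys. A}, vol.~48, 2015.

\bibitem{HL} J.~L. Hodges and E.~L. Lehmann, ``Some applications of the Cram\'er--Rao inequality,'' in \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 1951.

\bibitem{Gromov} M.~Gromov, ``Curvature, Kolmogorov diameter, Hilbert rational designs and overtwisted immersions,'' arXiv:2210.13256, version of July 2023.

\bibitem{Kirby} R.~C. Kirby, ``Stable homeomorphisms and the annulus conjecture,'' \emph{Ann. of Math.}, vol.~89, 1969.

\bibitem{Hendriks} H.~Hendriks, ``A Cram\'er--Rao type lower bound for estimators with values in a manifold,'' \emph{J. Multivariate Anal.}, vol.~38, 1991.

\bibitem{MS} J.~W. Milnor and J.~D. Stasheff, \emph{Characteristic Classes}. Princeton Univ. Press, 1974.

\bibitem{Nash} J.~Nash, ``$C^1$ isometric imbeddings,'' \emph{Ann. of Math.}, vol.~60, 1954.

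\bibitem{Kuiper} N.~H. Kuiper, ``On $C^1$-isometric imbeddings I, II,'' \emph{Indag. Math.}, vol.~17, 1955.

\bibitem{Hirsch} M.~W. Hirsch, ``On imbedding differentiable manifolds in Euclidean space,'' \emph{Ann. of Math.}, vol.~73, 1961.

\end{thebibliography}

\end{document}
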